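# Dimension and Compression Multiply in Projected Distributed Bandit Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the two-point bandit guarantee of Tu et al. for their compressed algorithm DC-DO2BD can be improved, for convex Lipschitz losses fixed in advance. Consider $N$ nodes, dimension $d$, compression ratio $\omega$, and a network whose large sets have hitting time $\tau$. For large horizons $T$, the worst-case regret of the best-tuned algorithm is
$$\Theta\Big(N\sqrt{T\big(d+\sqrt{d\tau}/\omega+\tau/\omega\big)}\Big).$$
The worst case is over all $\omega$-contractive compressors and over feasible sets, where aspect ratio $16\sqrt d/\omega$ suffices. The lower bound holds for every gossip matrix with average self-weight at most $3/4$, every constant consensus stepsize, and all gradient stepsizes that decrease by at most a factor of two over the second half of the horizon.

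The middle term arises because projection makes exploration noise predictable, and a compressor can then accumulate it. Projecting the transmitted replicas removes this term without extra communication. On a complete graph with $\omega=1/d$, this lowers the dependence on the dimension from $d^{3/4}$ to $d^{1/2}$.

## 1 Introduction

In distributed online optimization, the nodes of a network see private losses and compete with the best common decision. High dimension hurts them twice. Messages must be compressed, and gradients estimated from function values are noisy.

Tu et al. [1] addressed both difficulties with DC-DO2BD, which combines two-point gradient estimates, difference compression and Euclidean projection. Their regret bound is a product of a dimension factor and a compression factor. So is the later, smaller bound of Yang et al. [3] for a different algorithm. Both analyses treat the estimate as an arbitrary vector of large norm, although most of it is zero-mean noise. One might therefore expect a sharper analysis to make the two costs add.

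*Is the product of the dimension and compression costs an artifact of the analysis?*

For DC-DO2BD it is not. Our contributions are the following.

- **An exact rate.** For consensus stepsizes $\gamma\le\omega/32$, we prove regret $O(N\sqrt{H(\gamma)T})$, where
$$H(\gamma)=d+\frac{\gamma d}{\omega^2}+\frac{\tau}{\gamma}.\tag{1}$$
Under the conditions in the abstract, we match this up to an absolute constant at every horizon. For large $T$, larger values of $\gamma$ do not help. The best consensus stepsize has order $\omega\min\{1,\sqrt{\tau/d}\}$, so it shrinks with the dimension.
- **An example that forces the middle term.** It uses linear losses and one memoryless, scale-invariant compressor. The aspect ratio of its feasible set does not grow with $T$.
- **A repair.** If the replicas are projected onto the feasible set, the middle term disappears for every contractive compressor.

**Table 1:** Regret for convex losses under two-point feedback, divided by $N\sqrt T$. Here $\delta$ is the spectral gap, and $1/\delta\le\tau\le(2+\ln N)/\delta$.

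| Algorithm | Reference | Regret |
|---|---|---|
| DC-DO2BD | [1] | $O\big(d(\omega^{-2}\delta^{-4}\sqrt N+\omega^{-4}\delta^{-8})\big)$ |
| Two-point Top-DOGD | [3] | $O\big(d\,\omega^{-1/2}\delta^{-1}\sqrt{\ln N}\big)$ |
| DC-DO2BD, best tuning | Corollary 1 | $\Theta\big((d+\sqrt{d\tau}/\omega+\tau/\omega)^{1/2}\big)$ |
| Projected replicas | Theorem 3 | $O\big((d+\tau/\omega)^{1/2}\big)$ |

### Related Work

**Compressed online optimization.** The gossip scheme is that of Koloskova et al. [2], brought to online learning in [1, 14]. Under full information, Yang et al. [3] proved an $\Omega(\omega^{-1/2}\delta^{-1/4}N\sqrt T)$ bound for all algorithms on a family of graphs. An accelerated method attains it up to logarithms [5]. That lower bound does not involve $d$.

Zhou et al. [4] removed $\omega$ from the leading term under one-point feedback. They and Yang, Li and Zhang [6] use dual updates to avoid the coupling between projection and compression errors. We show that, under two-point feedback, this coupling really increases regret. To our knowledge, [3] has the best previously stated two-point bound under compression, and Theorem 1 improves it by a factor of order at least $\sqrt{d/\delta}$.

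**Bandit feedback.** The estimator comes from [7, 8], and its $O(d)$ second moment is due to Shamir [9]. For one learner the optimal regret has order $\sqrt{dT}$ [9, 10]. Collaboration can reduce the dimension cost in federated settings [11]. Lemma 4 shows that it does not do so for DC-DO2BD on narrow cones.

**Tools.** Hitting times of large sets are closely tied to mixing times [12]. Our example for large $\gamma$ uses a period-two instability, of the kind observed for error feedback in [13].

## 2 Two-point Bandit Feedback

Let $N,d\ge2$, and let $\mathcal B$ be the unit ball of $\mathbb R^d$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Assumption 1.** The matrix $A=(a_{ik})$ is symmetric and doubly stochastic, and its graph is connected.

Put $L=I-A$, and let $\delta$ be its smallest positive eigenvalue. For a nonempty set $B$ of nodes, let $h^B$ solve $h^B=0$ on $B$ and $Lh^B=1$ off $B$. Thus $h_j^B$ is the expected time the walk $A$ takes to reach $B$ from $j$. Define
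$$\tau=\max_{|B|\ge N/2}\ \max_j h_j^B\ \ge1 .$$
The complete graph with uniform weights has $\tau\le2$.

**Assumption 2.** For some $\omega\in(0,1]$, the compressor satisfies $\mathbb E\|Q(\xi)-\xi\|^2\le(1-\omega)\|\xi\|^2$ for all $\xi$. Each call uses fresh randomness.

**Assumption 3.** The set $\mathcal K$ is closed and convex, with $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$.

**Assumption 4.** The losses $f_i^t$ are convex, $l$-Lipschitz and fixed in advance.

**Algorithm 1 (DC-DO2BD [1]).** Choose $\gamma\in(0,1]$, stepsizes $\eta_t>0$ and $\epsilon\in(0,r]$. Set $\zeta=\epsilon/r$, $\mathcal K'=(1-\zeta)\mathcal K$ and $x_i^1=\hat x_i^1=0$. In round $t$, node $i$ does the following.

1. It sends $Q(x_i^t-\hat x_i^t)$. It and its neighbors add this message to the replica $\hat x_i^t$ to obtain $\hat x_i^{t+1}$.
2. It draws an independent uniform unit vector $u_i^t$ and forms
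$$g_i^t=\frac d{2\epsilon}\big(f_i^t(x_i^t+\epsilon u_i^t)-f_i^t(x_i^t-\epsilon u_i^t)\big)u_i^t .$$
3. It sets $x_i^{t+1}=P_{\mathcal K'}\big(x_i^t+\gamma\sum_ka_{ik}(\hat x_k^{t+1}-\hat x_i^{t+1})-\eta_tg_i^t\big)$.

The regret of node $j$ is
$$\mathrm R_2(j,T)=\sum_{t=1}^T\sum_{i=1}^N\frac{f_i^t(x_j^t+\epsilon u_j^t)+f_i^t(x_j^t-\epsilon u_j^t)}2-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^Nf_i^t(x).$$
For a given network and tuning, $\mathfrak R_T$ denotes the supremum of $\mathbb E\,\mathrm R_2(j,T)$ over $j$ and over all $Q$, $\mathcal K$ and losses satisfying Assumptions 2–4. Trivially $\mathfrak R_T\le2NlRT$.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\gamma\le\omega/32$. With $\eta_t\equiv R/(l\sqrt{H(\gamma)T})$ and $\epsilon\le r/\sqrt T$, Algorithm 1 satisfies*
$$\mathfrak R_T\lesssim NlR\sqrt{H(\gamma)T}.$$

## 3 Lower Bounds

Call a tuning *regular* if $\eta_T\le\eta_t\le2\eta_T$ for all $t>T/2$. This includes constant stepsizes and the schedules $b/\sqrt{t+c}$ of [1]. A tuning may depend on $A,d,\omega,l,r,R$ and $T$.

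**Assumption 5.** $\frac1N\sum_ia_{ii}\le\frac34$ and $r\le\omega R/(16\sqrt d)$.

The first condition fixes the scale of $\gamma$, since the algorithm depends on $\gamma$ and $A$ only through $\gamma L$.

**Theorem 2.** *Suppose Assumptions 1–5 hold, and consider Algorithm 1 with any regular tuning.*

*(i) If $\gamma\le16\omega$, then for every $T$, already with linear losses,*
$$\mathfrak R_T\gtrsim NlR\min\{T,\sqrt{H(\gamma)T}\}.$$

*(ii) If $\gamma>16\omega$, then $\mathfrak R_T\ge c\,lRT/\ln T$ for $T\ge T_0$, where $c>0$ and $T_0$ depend only on $A,d,\omega$.*

**Corollary 1.** *Under Assumptions 1–5, for $T$ large enough in terms of $A,d,\omega$,*
$$\inf_{\text{regular tunings}}\mathfrak R_T\asymp NlR\sqrt{T\Big(d+\frac{\sqrt{d\tau}}\omega+\frac\tau\omega\Big)}.$$
*This order is attained at $\gamma=\frac\omega{32}\min\{1,\sqrt{\tau/d}\}$.*

**Remark 1.** The middle term of (1) arises as follows. A noisy step has length about $\eta l\sqrt d$. Zero-mean steps would produce a compression error of about $\eta l\sqrt{d/\omega}$. In a narrow part of $\mathcal K'$, however, the projection tends to reverse the previous step. A compressor that aligns its error with the previous step gains in every round, and the error grows to $\eta l\sqrt d/\omega$. The consensus term then presses the iterates against sloping walls, which push them away from the optimum.

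**Remark 2.** At $\gamma\asymp\omega$ we have $H\asymp(d+\tau)/\omega$, so the two costs multiply in full. A smaller $\gamma$ weakens the push but slows consensus.

## 4 Feasible Replicas

The effect in Remark 1 requires the replicas to leave $\mathcal K'$.

**Algorithm 2.** Run Algorithm 1 with the replica update
$$\hat x_i^{t+1}=P_{\mathcal K'}\big(\hat x_i^t+Q(x_i^t-\hat x_i^t)\big).$$

Each node still sends one compressed message per round. It must store and project one replica per neighbor.

**Theorem 3.** *Let $H_0=d+\tau/\gamma$ and $\gamma\le\omega/32$. Under Assumptions 1–4, Algorithm 2 with $\eta_t\equiv R/(l\sqrt{H_0T})$ and $\epsilon\le r/\sqrt T$ satisfies*
$$\mathfrak R_T\lesssim NlR\sqrt{H_0T}.$$
*If Assumption 5 also holds, every regular tuning satisfies $\mathfrak R_T\gtrsim NlR\min\{T,\sqrt{H_0T}\}$.*

**Remark 3.** The two algorithms coincide for randomized gossip, where every replica is a past iterate. They also coincide for Top-$k$ and Rand-$k$ on boxes. In these cases DC-DO2BD itself obeys the additive upper bound. Compressors with the same ratio $\omega$ can therefore give regrets of different orders.

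## 5 Conclusions

Under Assumption 5 and regular tunings, we found the worst-case regret of DC-DO2BD for convex losses up to absolute constants. No analysis based only on contractivity can separate its dimension and compression costs, whereas projecting the replicas does separate them.

The lower bounds concern these two algorithms and are not minimax bounds. The hard compressor is designed to use its error allowance badly, and we do not know whether a standard quantizer behaves in the same way. One-point feedback and strongly convex losses are not treated here.

## A Basic Inequalities

**Fact 1.** *Projection onto a closed convex set $\mathcal C$ is nonexpansive, and $\langle P_{\mathcal C}(x)-x,\ z-P_{\mathcal C}(x)\rangle\ge0$ for $z\in\mathcal C$.*

**Fact 2** ([7, 9])**.** *Let $\hat f_i^t(x)$ be the mean of $f_i^t$ over $x+\epsilon\mathcal B$. On $\mathcal K'$ it is convex, $l$-Lipschitz and within $l\epsilon$ of $f_i^t$. Given the history through step 1 of round $t$, the estimate $g_i^t$ has mean $\nabla\hat f_i^t(x_i^t)$, of norm at most $l$, and second moment at most $\sigma^2:=2dl^2$.*

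The constant follows from the Poincaré inequality on the sphere: an odd $l$-Lipschitz function has second moment at most $l^2/(d-1)$.

**Fact 3** (Maximum principle)**.** *Let $b\ge0$. If $L\phi\le b$ off $B$, then $\phi\le\max_B\phi+bh^B$. If $L\phi\ge b$ off $B$, then $\phi\ge\min_B\phi+bh^B$. Moreover, $1/\delta\le\tau\le(2+\ln N)/\delta$.*

*Proof.* The function $\phi-bh^B$ is subharmonic (respectively superharmonic) off $B$. It therefore attains its maximum (minimum) on $B$.

Take an eigenvector $L\phi=\delta\phi$, with its sign chosen so that $B=\{\phi\le0\}$ has at least $N/2$ nodes. Then $0<\max\phi\le\tau\delta\max\phi$.

Finally, for $|B|\ge N/2$, the restriction $L'$ of $L$ to the complement of $B$ has eigenvalues at least $\delta/2$. Hence $h^B=\int_0^\infty e^{-tL'}\mathbf 1\,dt\le\int_0^\infty\min\{1,\sqrt Ne^{-\delta t/2}\}\,dt=(2+\ln N)/\delta$. □

## B Proofs of Section 2

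Let the stepsize be a constant $\eta$. Put $\theta=\sqrt{1-\omega}$, so that $\omega/2\le1-\theta\le\omega$. Define
$$p_i^t=\gamma\sum_ka_{ik}(\hat x_i^{t+1}-\hat x_k^{t+1}),\qquad q_i^t=\eta g_i^t,\qquad e_i^t=\hat x_i^{t+1}-x_i^t,\qquad v_i^t=x_i^{t+1}-x_i^t.$$
By Fact 1, $\|v_i^t\|\le\|p_i^t+q_i^t\|$.

Write $\mathsf M[Z]$ for the average of $\mathbb EZ^t$ over the rounds, and $[\![z]\!]=\mathsf M[\|z\|^2]^{1/2}$. Write $\bar{\mathsf M}[Z]=\frac1N\sum_i\mathsf M[Z_i]$. All second moments below are finite, by induction on $t$.

**Lemma 1.** *Algorithm 1 satisfies, with $\lambda=\sigma$,*
$$[\![e_i]\!]\le\frac2\omega\big([\![p_i]\!]+\eta\lambda\big).\tag{2}$$

*Proof.* We have $e_i^1=0$ and $\mathbb E\|e_i^{t+1}\|^2\le\theta^2\,\mathbb E\|v_i^t-e_i^t\|^2$. Hence $[\![e_i]\!]\le\theta([\![e_i]\!]+[\![p_i]\!]+\eta\sigma)$. □

The next lemma compares pairs of nodes. This avoids tracking the network average, which the projections can move quickly.

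**Lemma 2.** *Suppose $\gamma\le\omega/32$ and (2) holds for every $i$ with some $\lambda$. Let $V=\sigma^2+\gamma\lambda^2/\omega^2+\tau l^2/\gamma$. Then*
$$\bar{\mathsf M}[\|p\|^2]\lesssim\gamma\eta^2V,\tag{3}$$
$$\mathbb E\,\mathrm R_2(j,T)\lesssim NR^2/\eta+N\eta VT+Nl\zeta RT.\tag{4}$$

*Proof.* Let $W_{ij}^t=\|\hat x_i^{t+1}-\hat x_j^{t+1}\|^2$ and $\Gamma_i^t=\sum_ka_{ik}W_{ik}^t$. We drop the round index, writing $\hat x$ for $\hat x^{t+1}$ and $x^+$ for $x^{t+1}$. Jensen's inequality gives $\|p_i\|^2\le\gamma^2\Gamma_i$. For any point $c$,
$$2\langle p_i,\hat x_i-c\rangle=\gamma\sum_ka_{ik}\big(\|\hat x_i-c\|^2-\|\hat x_k-c\|^2\big)+\gamma\Gamma_i.\tag{5}$$
Set
$$J_i=\frac{\|p_i\|^2}{4\gamma}+16\gamma\|e_i\|^2+4\|p_i\|^2+4\|q_i\|^2 .$$
Both $128\gamma/\omega^2$ and $4$ are at most $1/(8\gamma)$. So (2) gives
$$\mathsf M[J_i]\le\frac{[\![p_i]\!]^2}{2\gamma}+128\eta^2V\le\frac\gamma2\mathsf M[\Gamma_i]+128\eta^2V.\tag{6}$$

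*Disagreement.* Start from $\|x_i^+-x_j^+\|\le\|x_i-x_j-(p_i-p_j)-(q_i-q_j)\|$ and expand the square. Substitute $x=\hat x-e$ in the inner product with $p_i-p_j$, apply (5) twice, and use
$$2\langle p_i-p_j,e_i-e_j\rangle\le\frac{\|p_i-p_j\|^2}{8\gamma}+8\gamma\|e_i-e_j\|^2.$$
The result is
$$\|x_i^+-x_j^+\|^2-\|x_i-x_j\|^2\le-\gamma(LW+WL)_{ij}-\gamma(\Gamma_i+\Gamma_j)+J_i+J_j-2\langle q_i-q_j,x_i-x_j\rangle .$$
The left side telescopes to a nonnegative number. Let $X=\max_{i,j}[\![x_i-x_j]\!]$. By (6) and Fact 2,
$$\gamma\mathsf M[(LW+WL)_{ij}]+\frac\gamma2\mathsf M[\Gamma_i+\Gamma_j]\le E:=256\eta^2V+4\eta lX.\tag{7}$$

Averaging (7) over $i$ and $j$ gives $\gamma\bar{\mathsf M}[\Gamma]\le E$. Averaging over $j$ alone gives $\gamma L\phi\le E$, where $\phi_i=\frac1N\sum_j\mathsf M[W_{ij}]$.

By the definition of $\delta$, the mean of $\phi$ is at most $\bar{\mathsf M}[\Gamma]/\delta\le\tau E/\gamma$. At least half of the nodes have $\phi_i$ at most twice this mean. Fact 3 therefore yields $\max\phi\le3\tau E/\gamma$, and so
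$$Y^2:=\max_{i,j}\mathsf M[W_{ij}]\le4\max\phi\le12\tau E/\gamma.$$

Since $[\![p_i]\!]\le\gamma Y$, (2) gives $X\le2Y+4\eta\lambda/\omega$. Also $\tau/\gamma\le V/l^2$, and $\lambda/\omega\le V/l$ by the AM–GM inequality. Thus $X^2\lesssim(\eta V/l)^2+(\eta V/l)X$. It follows that $X\lesssim\eta V/l$ and $E\lesssim\eta^2V$. Now (3) follows from $\bar{\mathsf M}[\|p\|^2]\le\gamma^2\bar{\mathsf M}[\Gamma]\le\gamma E$.

*Regret.* Let $c=(1-\zeta)x^*$, where $x^*$ is the best decision in hindsight. The same expansion gives
$$\sum_i\big(\|x_i^+-c\|^2-\|x_i-c\|^2\big)\le\sum_i\big(J_i-\gamma\Gamma_i-2\langle q_i,x_i-c\rangle\big).$$
By (6), Fact 2 and convexity,
$$\mathbb E\sum_{t,i}\big(\hat f_i^t(x_i^t)-\hat f_i^t(c)\big)\le\frac{NR^2}{2\eta}+64N\eta VT.$$
Replacing $x_i^t$ by $x_j^t$ costs at most $NlTX\lesssim N\eta VT$. Passing to $f_i^t$, the query points and $x^*$ costs at most $NlT(3\epsilon+\zeta R)\le4Nl\zeta RT$. □

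**Proof of Theorem 1.** With $\lambda=\sigma$ we have $V\le2l^2H(\gamma)$. Substitute the chosen $\eta$ and $\zeta\le T^{-1/2}$ into (4). □

## C Proofs of Section 3

If $\zeta>1/2$, take $\mathcal K=R\mathcal B$ and let every loss be $l$ times the first coordinate. The regret is then at least $NlRT/2$. So assume $\zeta\le1/2$. We may now prescribe any closed convex $\mathcal K'$ with $r\mathcal B\subseteq\mathcal K'\subseteq\frac R2\mathcal B$, because $\mathcal K=\mathcal K'/(1-\zeta)$ satisfies Assumption 3.

**Reduction to a constant stepsize.** Let $\eta=\eta_T$. Use zero losses for $t\le T/2$, so that all states remain zero. In the remaining $n=\lceil T/2\rceil$ rounds use $(\eta/\eta_t)f_i$ for fixed functions $f_i$. The trajectory is that of stepsize $\eta$ on the losses $f_i$, and $\eta/\eta_t\in[1/2,1]$. We renumber these rounds $1,\dots,n$ and take $\mathsf M$ over them.

**Coordinates.** Measure lengths in units of $\eta l$, and let $S=R/(8\eta l)$. Write the first coordinate as $s-S$, and call $s$ the *height*. In every example the height ranges over $[0,2S]$ and starts at $S$. Hence
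$$\mathsf M[s_i^+]\le2\mathsf M[s_i],\qquad\mathsf M[\mathbf 1\{s_i^+=2S\}]\le\mathsf M[s_i]/S.\tag{8}$$
Let $\rho_i=v_i+p_i+q_i$ be the displacement caused by the projection. Subscripts such as $s$ and $y$ denote components.

**Losses for part (i).** The loss $f_i$ is $lb_i$ times the first coordinate, where $|b_i|\le1$ and $\frac1N\sum_ib_i\ge\frac1{16}$. Then $q_i=b_id\,u_{i,s}u_i$. In particular, $\mathbb Eq_{i,s}=b_i$ and $\mathbb Eq_{i,s}^2\le3b_i^2$. Comparing with a point of height zero gives
$$\mathfrak R_T\gtrsim NlRT\,\max_j\mathsf M[s_j]/S.\tag{9}$$

**Small stepsizes.** Take $Q(\xi)=\xi$, $b_i=1$, and the cylinder $\{0\le s\le2S,\ \|y\|\le S\}$ with $y\in\mathbb R^{d-1}$. Here $\rho_s\ge0$, so the expected mean height in round $t$ is at least $S-(t-1)$. By (9),
$$\mathfrak R_T\gtrsim NlR\min\{T,S\}.\tag{10}$$
This proves both parts of Theorem 2 when $S>n/8$. From now on $S\le n/8$.

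**Lemma 3** (Network term)**.** *There is an example with $Q(\xi)=\xi$ and $\max_j\mathsf M[s_j]\gtrsim\min\{S,\tau/\gamma\}$.*

*Proof.* Use the cylinder, and let $B$ attain $\tau$. Put $b_i=1$ on $B$ and $b_i=-1/2$ elsewhere. Suppose that $\phi_i:=\mathsf M[s_i]\le S/48$ for all $i$.

For $i\notin B$ we have $\rho_{i,s}\ge-|q_{i,s}|\mathbf 1\{s_i^+=2S\}$. By (8) and the Cauchy–Schwarz inequality, $\mathsf M[\rho_{i,s}]\ge-1/8$. Averaging the height update over time gives
$$\gamma(L\phi)_i\ge\tfrac12-\tfrac18-S/n\ge\tfrac14\qquad(i\notin B).$$
Fact 3 yields $\max\phi\ge\tau/(4\gamma)$. □

The next two examples share a balance inequality. In both, $b_i\in\{0,1\}$, heights are transmitted exactly, and one constraint reads $\|y\|\le\alpha s$. The only constraint that limits an increase in $s$ is $s\le2S$.

The height before projection is at most $2S$, so $\rho_s\ge0$ when $s^+=2S$. When $s^+<2S$, one can move from $x^+$ inside $\mathcal K'$ by raising $s$ at unit speed while moving $y$ at speed $\alpha$ in any direction. Fact 1 then gives $\rho_s\ge\alpha\|\rho_y\|$. Summing the height updates over nodes and rounds gives
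$$\alpha\,\bar{\mathsf M}\big[\|\rho_y\|\mathbf 1\{s^+<2S\}\big]\le\bar{\mathsf M}[\rho_s]\le1+S/n\le2.\tag{11}$$
We write $\bar s=\bar{\mathsf M}[s]$.

**Lemma 4** (Dimension term)**.** *There is an example with $Q(\xi)=\xi$ and $\max_j\mathsf M[s_j]\gtrsim\min\{S,d\}$.*

*Proof.* For bounded $d$ this follows from Lemma 3, so let $d$ be large. Take $b_i=1$, $\alpha=8/\sqrt d\le1$, and the cone $\{0\le s\le2S,\ \|y\|\le\alpha s\}$ with $y\in\mathbb R^{d-1}$. It lies between the balls of radii $\alpha S/2$ and $4S$, so it is admissible.

We have $\mathbb E\|q_y\|^2\le d$. Also $\mathbb E\|q_y\|\ge\sqrt d/2$ for large $d$, since $\mathbb E\|q_y\|/\sqrt d\to\sqrt{2/\pi}$. Moreover,
$$\|\rho_{i,y}\|\ge\|q_{i,y}\|-\|((I-\gamma L)y)_i\|-\|y_i^+\|.$$
Thus (8) and (11) give
$$\sqrt d/4\ge\sqrt d/2-3\alpha\bar s-\sqrt{d\bar s/S}.$$
Hence $\bar s\gtrsim\min\{S,d\}$. □

The following lemma is the main construction.

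**Lemma 5** (Product term)**.** *Put $\Lambda=\gamma d/\omega^2$ and $\Pi=\gamma\sqrt d/\omega$. There are absolute constants $c_0\le1/32$ and $C_0\ge1$ with the following property. If*
$$\omega\le\tfrac12,\quad\gamma\le c_0\omega,\quad\Pi\ge C_0,\quad\Lambda\ge\max\{d,\tau/\gamma\},\quad S\ge\max\{d,1/\gamma\},\tag{12}$$
*then there is an example with $\bar s\gtrsim\min\{S,\Lambda\}$.*

*Proof.* By (12), $\sqrt d\ge C_0/c_0$, so $d$ may be assumed large.

**The set.** Split a point into its height $s$, a scalar $y$, and two blocks $z_1,z_2$ whose dimensions differ by at most one. Let
$$w=\kappa\sqrt d,\qquad\alpha=C_1/\Pi,\qquad\alpha'=\omega/\sqrt d,$$
where $\kappa\le1\le C_1\le C_0$ are absolute constants fixed below. Define
$$\mathcal K'=\{0\le s\le2S,\quad|y|\le\alpha s,\quad\|z_1\|,\|z_2\|\le w+\alpha's\}.$$
We have $\alpha'\le\alpha\le1$, $\alpha'\le1/2$ and $w\le S$. So $\mathcal K'$ lies between the balls of radii $\alpha'S/2$ and $4S$, and it is admissible by Assumption 5.

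**The losses.** A uniformly random set of nodes has expected outgoing weight $\operatorname{tr}(L)/4\ge N/16$. Fix a set $U$ with
$$\sum_{i\in U,\,j\notin U}a_{ij}\ge N/16.$$
Then $|U|\ge N/16$. Put $b_i=1$ on $U$ and $b_i=0$ elsewhere.

**The compressor.** Given $\xi=(\xi_s,\xi_y,\xi_1,\xi_2)$, draw $k\in\{1,2\}$ uniformly and return
$$Q(\xi)=\xi+\theta\,\|(\xi_y,\xi_1,\xi_2)\|\;o,\qquad o=\frac{\mathbf e_y+\operatorname{dir}(\xi_k)}{\sqrt2}.\tag{13}$$
Here $\mathbf e_y$ is the unit vector of the $y$-axis, and $\operatorname{dir}(\xi_k)=\xi_k/\|\xi_k\|$ lies in block $k$. If $\xi_k=0$, it is any fixed unit vector of that block. Since $\|o\|=1$, Assumption 2 holds.

Write $e_i^t=m_i^to_i^t$ with $m_i^t\ge0$. The next input to the compressor is $v_i^t-e_i^t$, so
$$\theta\big(m_i^t-\langle o_i^t,v_i^t\rangle\big)\le m_i^{t+1}\le\theta\big(m_i^t+\|v_i^t\|\big).\tag{14}$$

Suppose, for a contradiction, that $\bar s\le c_1\min\{S,\Lambda\}$ for a small absolute constant $c_1\le1$. Below, $C$ denotes absolute constants that do not depend on $c_0,c_1,C_0,C_1$.

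*Step 1: the perturbations have size $O(\Pi)$.* By (3), (12) and $\gamma\Lambda=\Pi^2$, we have $\bar{\mathsf M}[\|p\|^2]\le C\Pi^2$. Also $\alpha'\bar s\le\alpha'\Lambda=\Pi$.

The projection clips $y-p_y-q_y$ to $[-\alpha s^+,\alpha s^+]$. Moreover, $s-s^+\le|p_s|+q_s$ because $\rho_s\ge0$. Hence $|\rho_y|\le2\|p\|+|q_y|+q_s$. Since $\mathbb Eq_y^2\le1$ and $\Pi\ge1$,
$$\bar{\mathsf M}[\rho_y^2]\le C\Pi^2,\qquad\bar{\mathsf M}\big[\|p\|+|v_y|+\alpha'(s+s^+)\big]\le C\Pi.\tag{15}$$
For $j\notin U$ we have $\|v_j\|\le\|p_j\|$. The right inequality of (14) therefore gives
$$\sum_{j\notin U}\mathsf M[m_j]\le CN\Pi/\omega.\tag{16}$$

*Step 2: on $U$, each block is almost resampled in every round.* Fix $i\in U$ and omit this index. Let $\nu_k^t=-q_k^t/\|q_k^t\|$. This vector is uniform on the unit sphere of block $k$, and it is independent of the history through step 1 of round $t$. Put $\chi_k^t=z_k^{t+1}-w\nu_k^t$.

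The point $z_k^{t+1}$ is the projection of $z_k^t-p_k^t-q_k^t$ onto the ball of radius $w+\alpha's^{t+1}$. Shrink this ball to radius $w$, remove $p_k^t$, and move $z_k^t$ into the smaller ball. These changes move the projection by at most $\alpha's^{t+1}+\|p^t\|+\alpha's^t$.

If $\|z\|\le w$ and $\|q_k^t\|\ge2w$, the projection of $z-q_k^t$ onto the smaller ball is $w\operatorname{dir}(z-q_k^t)$. This is within $2w^2/\|q_k^t\|$ of $w\nu_k^t$. Consequently,
$$\|\chi_k^t\|\le2w\min\{1,2w/\|q_k^t\|\}+\|p^t\|+\alpha'(s^t+s^{t+1}).\tag{17}$$
As $d\to\infty$, $\|q_k^t\|/\sqrt d$ converges in law to $|Z|/\sqrt2$, with $Z$ standard normal. We can therefore fix $\kappa$ so that, for all large $d$, the first term of (17) has mean at most $w/100$.

*Step 3: on $U$, the compression error gains $\Omega(w)$ per round.* For a point $c$ in block $k$, let $F(c)=\mathbb E\|w\nu-c\|-\|c\|$, with $\nu$ uniform on the unit sphere of that block. The function $F$ is 2-Lipschitz, and it is nonnegative by Jensen's inequality. For large $d$ we have $F(c)\ge w/4$ when $\|c\|=w$, because the ratio $F(c)/w$ tends to $\sqrt2-1$.

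Let $t\ge3$. Block $k$ of the compressor's input is $\xi_k^t=z_k^t-c$, where $c$ is block $k$ of $\hat x^t$. Note that $c$ is independent of $\nu_k^{t-1}$. Convexity of the norm gives $\langle\operatorname{dir}(\xi_k^t),z_k^t\rangle\ge\|z_k^t-c\|-\|c\|$. Thus
$$\mathbb E\langle\operatorname{dir}(\xi_k^t),z_k^t\rangle\ge\mathbb EF(c)-\mathbb E\|\chi_k^{t-1}\|.$$
With probability $1/2$, independently of $\chi_k^{t-2}$, the compressor chose the other block in round $t-1$. In that case block $k$ was sent exactly, so $c=z_k^{t-1}=w\nu_k^{t-2}+\chi_k^{t-2}$. Hence
$$\mathbb EF(c)\ge w/8-\mathbb E\|\chi_k^{t-2}\|.$$

The block $k_t$ chosen in round $t$ is independent of $(\xi^t,z^t)$. Each $\nu_k^t$ has mean zero given $(\xi^t,k_t)$. Since $-v_k^t=z_k^t-w\nu_k^t-\chi_k^t$, we obtain
$$-\mathbb E\langle\operatorname{dir}(\xi_{k_t}^t),v_{k_t}^t\rangle\ge\frac w8-\sum_{k=1}^2\sum_{t'=t-2}^{t}\mathbb E\|\chi_k^{t'}\|.$$
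Insert (17), and use $\frac18-\frac6{100}>\frac1{16}$ and $\theta\ge1/\sqrt2$. The left inequality of (14) becomes
$$\mathbb Em_i^{t+1}\ge\theta\,\mathbb Em_i^t+\frac w{32}-\Delta_i^t\qquad(t\ge3),\tag{18}$$
where
$$\Delta_i^t=\mathbb E|v_{i,y}^t|+2\sum_{t'=t-2}^t\mathbb E\big[\|p_i^{t'}\|+\alpha'(s_i^{t'}+s_i^{t'+1})\big].$$
Set $\Delta_i^1=\Delta_i^2=0$. By (15), $\sum_{i\in U}\mathsf M[\Delta_i]\le CN\Pi$.

We have $n\ge8S\ge8/\gamma\ge24/\omega$, so $\theta^{t-3}\le1/2$ for $t\ge n/2$. Unrolling (18) and averaging over $t$ gives
$$\mathsf M[m_i]\ge\frac w{128\,\omega}-\frac2\omega\mathsf M[\Delta_i]\qquad(i\in U).\tag{19}$$

*Step 4: the walls cannot absorb the resulting push.* The $y$-component of $\hat x_i^{t+1}$ is $y_i^t+m_i^t/\sqrt2$. Contributions from edges inside $U$ cancel, so
$$\sum_{i\in U}p_{i,y}=\gamma\sum_{i\in U,\,j\notin U}a_{ij}\Big(y_i-y_j+\frac{m_i-m_j}{\sqrt2}\Big).$$
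Apply (16), (19), the choice of $U$, and $|y|\le\alpha s$. Since $\gamma w/\omega=\kappa\Pi$ and $\gamma\alpha\bar s\le C_1c_1\Pi$,
$$\frac1N\sum_{i\in U}\mathsf M[p_{i,y}]\ge\Big(\frac\kappa{3000}-Cc_0-C_1c_1\Big)\Pi.$$
Now $\rho_y=v_y+p_y+q_y$, with $\mathbb Eq_y=0$ and $|\mathsf M[v_{i,y}]|\le2\alpha S/n\le1$. Therefore
$$\bar{\mathsf M}[|\rho_y|]\ge\Big(\frac\kappa{3000}-Cc_0-C_1c_1-\frac1{C_0}\Big)\Pi.$$
On the other hand, (8), (11), (15) and the Cauchy–Schwarz inequality give
$$\bar{\mathsf M}[|\rho_y|]\le\frac2\alpha+C\Pi\sqrt{\bar s/S}\le\Big(\frac2{C_1}+C\sqrt{c_1}\Big)\Pi.$$
The constant $\kappa$ is already fixed. Choose $C_1$ large, then $c_0$ and $c_1$ small, and finally $C_0$ large. The last two inequalities then contradict each other. □

**Proof of Theorem 2**

(i) Let $\omega'=\max\{\omega,\gamma/c_0\}$, so that $\omega\le\omega'\le16\omega/c_0$. Put $\Lambda'=\gamma d/\omega'^2\asymp\gamma d/\omega^2$.

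If (12) holds with $\omega'$ in place of $\omega$, apply Lemma 5 with $\omega'$. Its compressor and its set are also admissible for $\omega$. If (12) fails, then at least one of the following holds:
$$\Lambda'\le4d,\qquad\Lambda'\le C_0^2/\gamma,\qquad\Lambda'\le\tau/\gamma,\qquad S\le d+\tau/\gamma.$$
In each case $\min\{S,\Lambda'\}\lesssim\min\{S,d+\tau/\gamma\}$, so Lemmas 3 and 4 suffice.

Together with (9), the three lemmas give
$$\mathfrak R_T\gtrsim NlRT\min\{1,H(\gamma)/S\}.$$
Use this bound when $S\le\sqrt{H(\gamma)T}$, and use (10) otherwise.

(ii) In this part, constants may depend on $A,d,\omega$. Let $\mathcal K'$ be the product of $[-S,S]^2$ with a ball of radius $S$ in the remaining coordinates. Take
$$Q(\xi)=(1+\theta)\xi,\qquad f_i(x)=\tfrac l2x_{(1)}+\mu l|x_{(2)}|,$$
where $x_{(1)},x_{(2)}$ are the first two coordinates and $\mu\le1/2$ is a small constant.

Let $\psi$ be a unit eigenvector of $L$ for its largest eigenvalue $\beta$. Since $\beta\ge\operatorname{tr}(L)/N\ge1/4$, we have $a:=\gamma\beta\in[4\omega,2]$. Put
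$$X_t=\sum_i\psi_ix^t_{i,(2)},\qquad Z_t=\sum_i\psi_i(x_i^t-\hat x_i^t)_{(2)},\qquad G_t=\sum_i\psi_iq^t_{i,(2)}.$$
We always have $Z_{t+1}=X_{t+1}-X_t-\theta Z_t$, so $X_t$ and $Z_t$ are $O(S)$. In a round where no second coordinate is clipped,
$$\binom{X_{t+1}}{Z_{t+1}}=\begin{pmatrix}1-a&-a\theta\\-a&-\theta(1+a)\end{pmatrix}\binom{X_t}{Z_t}-G_t\binom11 .$$
The characteristic polynomial takes the value $2(1-\theta)-a(1+\theta)\le-2\omega$ at $-1$. So there is a simple eigenvalue $-\varrho<-1$.

The vector $(1,1)^\top$ is not an eigenvector. A suitably scaled left eigenvector therefore defines a linear form $\varphi_t$ in $(X_t,Z_t)$ with $\varphi_{t+1}=-\varrho\varphi_t-G_t$ in such rounds. By compactness in $a$, we have $\varrho\ge1+c$ and $|\varphi_t|\le CS$.

Write $G_t=G_t^\circ+O(\mu)$, where $G_t^\circ=\frac d2\sum_i\psi_iu^t_{i,(1)}u^t_{i,(2)}$. These variables are i.i.d. and have no atoms. If no second coordinate is clipped during $k$ rounds starting at $t$, then
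$$\Big|\varphi_t-\sum_{m=1}^k(-\varrho)^{-m}G^\circ_{t+m-1}\Big|\le C(\mu+S\varrho^{-k}).$$
Given the past and the later variables $G^\circ$, this confines $G_t^\circ$ to an interval of length $O(\mu+S\varrho^{-k})$. Take $\mu$ small and $k$ a large multiple of $\ln T$. Since $S\le n$, the event has probability at most $1/2$.

So in each window of $k$ rounds, with probability at least $1/2$, some node reaches $|x_{(2)}|=S$. That node then incurs regret at least $N\mu lR/16$ in a single round. By convexity, no round contributes negative regret to any node. Summing over disjoint windows and averaging over the nodes proves the claim. □

**Proof of Corollary 1.** Let $H^*=d+\sqrt{d\tau}/\omega+\tau/\omega$. The stated $\gamma$ gives $H(\gamma)\lesssim H^*$, and Theorem 1 applies. Every $\gamma\le16\omega$ has $H(\gamma)\gtrsim H^*$, by the AM–GM inequality and $\tau/\gamma\ge\tau/(16\omega)$. Theorem 2(i) covers these stepsizes once $T\ge H^*$. Theorem 2(ii) covers the others for large $T$. □

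## D Proofs of Section 4

**Lemma 6.** *Algorithm 2 satisfies (2) with $\lambda=l+\sqrt\omega\,\sigma$.*

*Proof.* Projecting a replica does not increase its distance from the feasible iterate. Hence
$$\mathbb E\|e_i^{t+1}\|^2\le\theta^2\,\mathbb E\|x_i^{t+1}-\hat x_i^{t+1}\|^2 .$$
Since $\hat x_i^{t+1}\in\mathcal K'$, Fact 1 gives $\|x_i^{t+1}-\hat x_i^{t+1}\|\le\|e_i^t+p_i^t+q_i^t\|$. The noise now appears before projection, so its zero-mean part contributes only its variance. With $b=[\![p_i]\!]+\eta l$,
$$[\![e_i]\!]^2\le\theta^2([\![e_i]\!]+b)^2+\eta^2\sigma^2\le\Big(1-\frac\omega2\Big)[\![e_i]\!]^2+\frac2\omega b^2+\eta^2\sigma^2.$$
Rearranging proves the lemma. □

**Proof of Theorem 3.** The proof of Lemma 2 uses the replica update only through (2), so it applies to Algorithm 2. With $\lambda$ from Lemma 6 and $\gamma\le\omega$,
$$\frac{\gamma\lambda^2}{\omega^2}\le\frac{2\gamma l^2}{\omega^2}+\frac{2\gamma\sigma^2}\omega\le\frac{2l^2}\gamma+2\sigma^2 .$$
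Hence $V\lesssim l^2H_0$, and (4) gives the upper bound.

The examples behind (10) and Lemmas 3 and 4 use $Q(\xi)=\xi$, for which the two algorithms coincide. Combining them as in Theorem 2(i) gives the lower bound. □
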